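# Deterministic Sequential Nyström Approximation with an Optimal Number of Columns

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequential Nyström method reads a kernel matrix one column at a time and keeps a small dictionary from which every intermediate matrix can be approximated. Let $d$ bound the effective dimension at regularization $\gamma$, and let $\rho$ bound the largest eigenvalue divided by $\gamma$. For accuracy $\varepsilon$ and failure probability $\delta$, the INK-Estimate algorithm of Calandriello, Lazaric and Valko keeps $O((1+\rho)d\varepsilon^{-2}\log(n/\delta))$ of the $n$ columns. Its successor SQUEAK keeps $O(d\varepsilon^{-2}\log(n/\delta))$. We obtain the guarantee of INK-Estimate *deterministically*, in the same single-pass model, with
$$O\!\left(\frac d\varepsilon\,q(\rho)^2\right)\ \text{columns},\qquad q(\rho)\sim\frac{\log\log\rho}{\log\log\log\rho}.$$
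The bound does not involve $n$. It becomes $O(d/\varepsilon)$ when the information gain is $O(d)$, as it is under polynomial eigenvalue decay. We also prove that every deterministic algorithm needs $\Omega(d\,q(\rho)^2)$ columns when $d$ is large, even with unlimited time and side memory. For fixed accuracy, this determines the deterministic dictionary size up to a constant factor.

## 1 INTRODUCTION

Solving kernel ridge regression (KRR) on $n$ samples involves an $n\times n$ matrix. Nyström methods replace it by an approximation built from a few of its columns. Alaoui and Mahoney [1] showed that sampling by ridge leverage scores needs a number of columns proportional to the effective dimension, times a logarithm. When the whole matrix is available, the barrier method [3, 11] removes the logarithm and uses no randomness.

The sequential problem is harder, because a discarded column cannot be recovered and later data decide which columns mattered. Calandriello, Lazaric and Valko [5] gave a single-pass algorithm, INK-Estimate, that is accurate at every step. Its dictionary grows linearly with $\rho=\lambda_{\max}(K_n)/\gamma$, and they raised the question of improving this dependence. Their later algorithm SQUEAK [6] removes $\rho$ and retains a factor $\log(n/\delta)$. Related resampling schemes for graphs and explicit vectors [9, 16, 17] also pay a logarithm. All of these are randomized, and their analyses fix the stream in advance.

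Two other approaches have been developed for explicit vectors. Online sampling followed by merge-and-reduce lowers the overhead to a polynomial in the double logarithm of the stream length and condition number [12, 13, 21], again with randomness. Online selection [10] can be made deterministic [4] or robust to adaptive streams [15], but it never discards a chosen vector and pays logarithmic factors.

**Main contributions.** We give a deterministic algorithm, Barrier-Sketch, with the reconstruction and risk guarantees of [5] at every step (Theorem 2). We then prove a matching lower bound (Theorem 3). Let $q(\rho)$ be the least integer $q\ge16$ with $q^q\ge1+\log(1+\rho)$. For $\varepsilon\le1/2$, the results compare as follows.

| Method | Columns | Failure probability |
|---|---|---|
| INK-Estimate [5] | $O((1+\rho)\,d\,\varepsilon^{-2}\log(n/\delta))$ | $\delta$ |
| SQUEAK [6] | $O(d\,\varepsilon^{-2}\log(n/\delta))$ | $\delta$ |
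| Theorem 2 | $O(d\,\varepsilon^{-1}q(\rho)^2)$ | $0$ |
| Theorem 3 | $\Omega(d\,q(\rho)^2)$ | $0$ |

For a bounded kernel and $\gamma>1$, we have $\rho=O(n)$. The factor $\log(n/\delta)$ is then replaced by one that is $o((\log\log n)^2)$ even in the worst case.

Several ingredients are borrowed. Keeping a matrix positive definite with a potential is the barrier method [3], and high-power potentials appear in [2, 18]. Giving a column a larger weight or dropping it is the resampling move of [5, 6, 16]. Additive growth of a trace potential under a changing normalization is also used in [15]. Our auxiliary sketch is Frequent Directions [14, 19]. The new parts are the two-weight potential of Section 3, which makes discarding safe on streams of any length, and the lower bound.

## 2 BACKGROUND

**Notation.** We write $\preceq$ for the semidefinite order, $\lambda_j(M)$ for the $j$th largest eigenvalue, and $M^+$ for the pseudoinverse. Logarithms are natural unless a base is shown. Running times count operations on real numbers, with an $m\times m$ eigendecomposition charged $O(m^3)$.

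### 2.1 Kernel Ridge Regression on a Stream

Let $\phi_1,\phi_2,\dots$ be the feature vectors of the samples, $\Phi_t=[\phi_1,\dots,\phi_t]$, and $K_t=\Phi_t^\top\Phi_t$. Only inner products matter, so we may place the features of any finite stream in a finite-dimensional space. Zero features can be ignored.

As in [5], at step $t$ the algorithm receives the last column of $K_t$. It keeps a dictionary $\mathcal I_t\subseteq\mathcal I_{t-1}\cup\{t\}$ of $Q_t$ columns. Each stored column is extended by one entry of the new column.

In fixed-design regression, $y=f^*+\text{noise}\in\mathbb R^t$, where the noise is i.i.d. and centered with variance $\nu$. KRR with matrix $M\succeq0$ and parameter $\mu>0$ predicts $M(M+\mu I)^{-1}y$. Its risk is
$$\mathcal R(M)=\mu^2\|(M+\mu I)^{-1}f^*\|^2+\nu\operatorname{Tr}\big(M^2(M+\mu I)^{-2}\big).\tag{1}$$

### 2.2 Nyström Approximation and Effective Dimension

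Given weights $b_i>0$, let $S_t$ have columns $\sqrt{b_i}\,e_i$ for $i\in\mathcal I_t$. The regularized Nyström approximation is
$$\widetilde K_t=K_tS_t(S_t^\top K_tS_t+\gamma I)^{-1}S_t^\top K_t.$$
By the Woodbury identity,
$$K_t-\widetilde K_t=\gamma\,\Phi_t^\top(\Phi_tS_tS_t^\top\Phi_t^\top+\gamma I)^{-1}\Phi_t.\tag{2}$$
The goal is to satisfy, at every step,
$$0\preceq K_t-\widetilde K_t\preceq\frac{\gamma}{1-\varepsilon}K_t(K_t+\gamma I)^{-1}\preceq\frac{\gamma}{1-\varepsilon}I.\tag{3}$$

**Definition 1.** The effective dimension, the information gain (without the customary factor $1/2$), and the spectral ratio are
$$d_t=\operatorname{Tr}\big(K_t(K_t+\gamma I)^{-1}\big),\qquad\Gamma_t=\log\det(I+K_t/\gamma),\qquad\rho_t=\lambda_{\max}(K_t)/\gamma.$$

All three are nondecreasing in $t$, because $\Phi_t\Phi_t^\top$ is. The inequality $\log(1+x)\le\frac{x}{1+x}(1+\log(1+x))$ gives the known relation [7]
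$$\Gamma_t\le(1+\log(1+\rho_t))\,d_t.\tag{4}$$

**Proposition 1** ([5, Theorem 2]). *Let $\gamma>1$ and $\bar q\ge28\big(\frac{2-\varepsilon}{1-\varepsilon}\big)^3(1+\rho_n)d_n\varepsilon^{-2}\log(4n/\delta)$. With probability $1-\delta$, INK-Estimate satisfies (3) for all $t\le n$, using $O(\bar q)$ columns, $O(n\bar q)$ space and $O(n^2\bar q^2+n\bar q^3)$ time.*

**Discussion.** This is the theorem that we improve, and our proofs do not use it. Its budget is chosen in advance from bounds on $d_n$ and $\rho_n$. Our parameters are chosen from the same information.

## 3 DETERMINISTIC KERNEL APPROXIMATION WITH A SKETCH ORACLE

Fix $\gamma>0$ and $0<\varepsilon<1$. Rescale the features as
$$\psi_i=\phi_i/\sqrt{\varepsilon\gamma/2},\qquad C_t=\sum_{i\le t}\psi_i\psi_i^\top .$$
To obtain (3), it suffices that the weighted dictionary dominates $C_t-2I$. Maintaining this deterministically raises three difficulties.

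1. The matrix $C_t$ is too large to store.
2. Each new sample changes the norm in which errors are measured, which can raise a barrier potential.
3. Each removal has a second-order cost, and the number of removals is unbounded.

This section treats the last two and leaves the first to an oracle.

**Definition 2.** An *$r$-sketch oracle* supplies matrices $B_0=0$ and
$$B_t=B_{t-1}+\psi_t\psi_t^\top-D_t,\qquad B_t\succeq0,\quad D_t\succeq0,\quad\operatorname{rank}B_t\le r.$$
It is *accurate at time $t$* if $E_t=C_t-B_t=\sum_{j\le t}D_j$ satisfies $E_t\preceq I$ and $\operatorname{Tr}E_t\le r$.

### 3.1 The Barrier-Oracle Algorithm

The algorithm takes integers $r\ge1$ and $q\ge16$, and sets
$$R=q^{1/4},\qquad p=4q+1,\qquad\theta=q^{-q}=R^{-(p-1)},\qquad\eta=\frac1{256q}.$$
Each stored column has a *weight* $b_i$, a *shadow weight* $a_i$ and a *charge* $c_i$, all positive. Only $b_i$ enters the Nyström approximation. With $B$ the current sketch and sums taken over the dictionary, define
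$$\widetilde C=\sum_ib_i\psi_i\psi_i^\top,\qquad X=I+\widetilde C-B,\qquad N=I+\sum_ia_i\psi_i\psi_i^\top,\qquad A=I+B.$$
The algorithm keeps $X\succ0$. Its potential is
$$F=\underbrace{\tfrac1p\operatorname{Tr}\big((BX^{-1})^p\big)}_{F_{\rm low}}+\underbrace{\operatorname{Tr}g\big(A^{-1/2}NA^{-1/2}\big)}_{F_{\rm up}}+\sum_ic_i,\qquad g(x)=\frac1p\log\frac{1+x^p}{2}.$$
The first term penalizes weights that are too small. The second penalizes shadow weights that are too large. The charges limit how often a column is reweighted.

Let $\Pi$ be the orthogonal projector onto the range of $X^{-1/2}B$, and put
$$\sigma_i=\psi_i^\top X^{-1}\psi_i,\qquad\pi_i=\|\Pi X^{-1/2}\psi_i\|^2\le\sigma_i,\qquad\omega_i=\psi_i^\top N^{-1}\psi_i.$$
The *score* of column $i$ is
$$s_i=b_i(\sigma_i+p\pi_i)+p\,a_i\omega_i.$$
A column is *light* if $s_i\le\eta/2$ and $c_i<1$. These quantities always refer to the current state.

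> **Algorithm 1: Barrier-Oracle.** Start with an empty dictionary and $B=0$. For $t=1,2,\dots$:
> 1. Add column $t$ with $a_t=1/R$ and $b_t=R+1$. Add $\psi_t\psi_t^\top$ to $B$. Then set $c_t=\theta\sigma_t$.
> 2. If column $t$ is light, call Drop-or-Promote($t$).
> 3. Replace $B$ by the oracle's $B_t$.
> 4. While some column $i$ is light, call Drop-or-Promote($i$) on the first such column.
> 5. Output the dictionary and the weights $b_i$.

> **Subroutine 1: Drop-or-Promote($i$).** Let $u=\eta/s_i\ge2$. Of the following two moves, make the one that gives the smaller $F$, dropping in case of a tie.
> - *Drop:* delete column $i$ and its charge.
> - *Promote:* replace $(a_i,b_i,c_i)$ by $(ua_i,\ e^{18\eta}ub_i,\ uc_i)$.

### 3.2 Analysis of Barrier-Oracle

**Theorem 1.** *Suppose that the oracle is accurate at time $t$ and that $\Gamma_t\le\varepsilon rq^q/3$. Then the output of Barrier-Oracle at time $t$ satisfies (3), and $Q_t\le10^5q^2r$.*

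**Discussion.** A promotion raises the weight slightly more than the shadow weight. This gap pays for the second-order cost of the move, so discarding never increases the potential. The high power $p$ makes the cost of arrivals smaller than the information gain by a factor of order $q^q$. Each of these two devices costs one factor $q$ in the dictionary size.

The theorem is proved in Appendix B from four lemmas, whose proofs are in Appendix A. The first two control the potential. Together they also show that $X\succ0$ throughout.

**Lemma 1.** *If $X\succ0$ and column $i$ is light, then both moves preserve $X\succ0$, and at least one of them does not increase $F$.*

**Lemma 2.** *Lines 1 and 3 preserve $X\succ0$. Line 1 increases $F$ by at most $7\theta\log(1+\tau_t)$, where $\tau_t=\psi_t^\top(I+B_{t-1})^{-1}\psi_t$. Line 3 increases $F$ by at most $\operatorname{Tr}D_t$.*

The charges keep the two weights from drifting far apart.

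**Lemma 3.** *Every column is promoted at most $3q\log q$ times, and $b_i\le2R^3a_i$ at all times. In particular, line 4 terminates.*

Finally, a small potential forces a small dictionary.

**Lemma 4.** *If $F\le8r$ at the end of a step, then the dictionary has at most $10^5q^2r$ columns.*

## 4 COMPUTING THE SKETCH

### 4.1 Accuracy

We implement the oracle by Frequent Directions [14, 19]. Let $\delta_t$ be the $(r+1)$th largest eigenvalue of $B_{t-1}+\psi_t\psi_t^\top$, or zero if there is none. Set
$$B_t=(B_{t-1}+\psi_t\psi_t^\top-\delta_tI)_+,\tag{5}$$
where $(\cdot)_+$ replaces negative eigenvalues by zero. The usual analysis of this sketch takes the following form.

**Lemma 5.** *Rule (5) is an $r$-sketch oracle. It is accurate at every time $t$ with $d_t\le\varepsilon r/3$.*

### 4.2 Kernel Form

Barrier-Sketch is Algorithm 1 with the oracle (5). It stores the sketch as $r$ linear combinations of the features seen so far, and so never needs the features themselves.

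**Lemma 6.** *Barrier-Sketch can be run in one pass over the columns. If $m\ge r$ bounds the dictionary size, its first $t$ steps take $O(tm+m^2)$ space and $O(t^2r+tm^3q\log q)$ time.*

Both lemmas are proved in Appendix C. As usual, $\widetilde K_t$ is represented by its columns and weights.

### 4.3 Analysis of Barrier-Sketch

**Theorem 2.** *Let $\gamma>0$, $0<\varepsilon<1$ and $d\ge1$, and let $q\ge16$ be an integer. Run Barrier-Sketch with $r=\lceil3d/\varepsilon\rceil$. On every stream, and at every time $t$ such that*
$$d_t\le d\qquad\text{and}\qquad\Gamma_t\le q^qd,$$
*the approximation $\widetilde K_t$ satisfies (3) and*
$$Q_t\le\bar Q:=10^5q^2\lceil3d/\varepsilon\rceil.$$
*Up to that time, the algorithm uses $O(t\bar Q+\bar Q^2)$ space and $O(t^2d/\varepsilon+t\bar Q^3q\log q)$ time.*

*In particular, if $d_n\le d$ and $\rho_n\le\rho$, the choice $q=q(\rho)$ gives (3) for all $t\le n$ with $O(d\,q(\rho)^2/\varepsilon)$ columns.*

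The risk guarantee of [1, 5] follows, now with no exceptional event.

**Corollary 1.** *At every time covered by Theorem 2, and for every $\mu>0$,*
$$\mathcal R(\widetilde K_t)\le\Big(1+\frac{\gamma}{\mu(1-\varepsilon)}\Big)^2\mathcal R(K_t).$$

**Discussion.** The theorem holds for every stream, including one chosen in response to the algorithm's outputs. If $\lambda_j(K_n)\le\gamma(d/j)^a$ for a fixed $a>1$, then
$$d_n\le\Gamma_n\le d\int_0^\infty\log(1+x^{-a})\,dx=O(d).$$
In that case $q=16$ suffices and the dictionary has $O(d/\varepsilon)$ columns, however large $n$ and $\rho$ are.

The improvement over SQUEAK lies in determinism and in the removal of $\log(n/\delta)$. The factor $1/\varepsilon$ can also be obtained from SQUEAK, by running it with constant accuracy at regularization of order $\varepsilon\gamma$. SQUEAK keeps two advantages. Its weights satisfy a two-sided spectral bound, and it selects its dictionary in time linear in $n$ from kernel values among stored points. Our algorithm, like INK-Estimate, reads each full column. We have not optimized the constants, which are large.

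## 5 LOWER BOUND

In this section a *deterministic algorithm* is any rule that chooses $\mathcal I_t\subseteq\mathcal I_{t-1}\cup\{t\}$ and its weights from the entire matrix $K_t$. Time and side memory are unrestricted.

**Theorem 3.** *There are absolute constants $c,\rho_0>0$ with the following property. Let $\gamma>0$, $\rho\ge\rho_0$, and let $d$ be sufficiently large in terms of $\rho$. For every deterministic algorithm there is a stream with $d_n\le d$ and $\rho_n\le\rho$ on which*
$$\max_{t\le n}Q_t>c\,d\,q(\rho)^2\qquad\text{or}\qquad\|K_n-\widetilde K_n\|_2>2\gamma.$$

**Discussion.** For $\varepsilon\le1/2$, condition (3) implies an error of at most $2\gamma$. Theorem 2 is therefore optimal among deterministic algorithms for each fixed $\varepsilon\le1/2$.

The factor $1/\varepsilon$ is separately necessary. For $K_n=3\varepsilon\gamma I$, an omitted column leaves the diagonal residual $3\varepsilon\gamma$. This violates (3), since $(1-\varepsilon)(1+3\varepsilon)>1$. Thus all $n\ge d_n/(3\varepsilon)$ columns are needed.

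The adversary in Theorem 3 presents the samples in blocks. Whenever the algorithm thins a block, the adversary finds a subspace in which the survivors are slightly underrepresented. Later blocks avoid that subspace and overwrite the other directions at a larger scale. The deficits then multiply while the effective dimension stays bounded. The following lemma supplies the block. Here $U_S$ denotes the rows of $U$ indexed by $S$.

**Lemma 7.** *Let $s$ be a sufficiently large integer, let $L\ge1$, and put $\xi=\frac14\big(1-\frac1{4\sqrt s}\big)$. For every sufficiently large multiple $k$ of $4^L$, write $k_j=k/4^j$. There is a matrix $U\in\mathbb R^{4sk\times k}$ with $U^\top U=I$ that has the following property. To every chain*
$$\{1,\dots,4sk\}=S_0\supset\dots\supset S_L,\qquad|S_j|=4sk_j,$$
*one can assign subspaces $\mathbb R^k=V_0\supset\dots\supset V_L$ such that $V_j$ depends only on $S_0,\dots,S_j$, has dimension $k_j$, and satisfies*
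$$\|U_{S_j}v\|^2\le\xi^j\|v\|^2\qquad\text{for all }v\in V_j.$$

The lemma and the theorem are proved in Appendix D.

## 6 CONCLUSION

Sequential Nyström approximation needs neither randomness nor a dictionary that grows with the stream length at fixed $d$ and $\rho$. For fixed accuracy and large $d$, the deterministic dictionary size is $\Theta(d\,q(\rho)^2)$. We have not determined whether the factors $1/\varepsilon$ and $q(\rho)^2$ must multiply. Our lower bound also uses an adaptive adversary, so it does not rule out $O(d)$ columns for randomized algorithms on streams fixed in advance.

## References

1. A. El Alaoui and M. W. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. *NeurIPS*, 2015.
2. Z. Allen-Zhu, Z. Liao, and L. Orecchia. Spectral sparsification and regret minimization beyond matrix multiplicative updates. *STOC*, 2015.
3. J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.
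4. V. Braverman, P. Drineas, C. Musco, C. Musco, J. Upadhyay, D. Woodruff, and S. Zhou. Near optimal linear algebra in the online and sliding window models. *FOCS*, 2020.
5. D. Calandriello, A. Lazaric, and M. Valko. Analysis of Nyström method with sequential ridge leverage score sampling. *UAI*, 2016. arXiv:2604.20077.
6. D. Calandriello, A. Lazaric, and M. Valko. Distributed adaptive sampling for kernel matrix approximation. *AISTATS*, 2017.
7. D. Calandriello, A. Lazaric, and M. Valko. Second-order kernel online convex optimization with adaptive sketching. *ICML*, 2017.
8. R. Bhatia. *Matrix Analysis*. Springer, 1997.
9. M. B. Cohen, C. Musco, and C. Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. *SODA*, 2017.
10. M. B. Cohen, C. Musco, and J. Pachocki. Online row sampling. *APPROX*, 2016.
11. M. B. Cohen, J. Nelson, and D. Woodruff. Optimal approximate matrix product in terms of stable rank. *ICALP*, 2016.
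12. V. Cohen-Addad, D. Woodruff, S. Xie, and S. Zhou. Nearly space-optimal graph and hypergraph sparsification in insertion-only data streams. Preprint, 2025.
13. V. Cohen-Addad, D. Woodruff, and S. Zhou. Streaming Euclidean $k$-median and $k$-means with $o(\log n)$ space. *FOCS*, 2023.
14. M. Ghashami, E. Liberty, J. Phillips, and D. Woodruff. Frequent directions: simple and deterministic matrix sketching. *SIAM J. Comput.*, 2016.
15. G. Goranci, R. Kyng, M. Probst Gutenberg, Y. Zhao, and G. Zöcklein. An online sparsification algorithm from the book. arXiv:2607.23098, 2026.
16. J. Kelner and A. Levin. Spectral sparsification in the semi-streaming setting. *Theory Comput. Syst.*, 2013.
17. R. Kyng, J. Pachocki, R. Peng, and S. Sachdeva. A framework for analyzing resparsification algorithms. *SODA*, 2017.
18. Y. T. Lee and H. Sun. Constructing linear-sized spectral sparsification in almost-linear time. *FOCS*, 2015.
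19. E. Liberty. Simple and deterministic matrix sketching. *KDD*, 2013.
20. E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.
21. L. Wang, D. Woodruff, S. Xie, and S. Zhou. Space-optimal streaming algorithms via efficient encodings. arXiv:2611.40650, 2026.
22. K. Wachter. The limiting empirical measure of multiple discriminant ratios. *Ann. Statist.*, 1980.

## A Extended proofs of Section 3

We use repeatedly that $g'(x)=x^{p-1}/(1+x^p)$, so that $0<g'(x)\le\min\{x^{p-1},1/x\}$ for $x>0$. Also, $R\ge2$.

### Proof of Lemma 1

We omit the index $i$. The choice of $u$ gives
$$ub(\sigma+p\pi)\le\eta,\qquad upa\omega\le\eta.\tag{6}$$
A move affects $F_{\rm low}$ only through $b$ and $F_{\rm up}$ only through $a$. We show that first-order estimates of both changes are nearly valid.

**The lower potential.** Let $X_w=X+(w-b)\psi\psi^\top$ for $0\le w\le2ub$. This range covers both moves, since $e^{18\eta}\le2$. By (6), $|w-b|\sigma\le1/4$. Hence $\frac34X\preceq X_w\preceq\frac54X$, and in particular $X_w\succ0$.

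Put $G_w=B^{1/2}X_w^{-1}B^{1/2}$, $h_w=B^{1/2}X_w^{-1}\psi$ and $\sigma(w)=\psi^\top X_w^{-1}\psi$. Differentiation gives $G_w'=-h_wh_w^\top$ and $h_w'=-\sigma(w)h_w$. Write $m_j=h_w^\top G_w^jh_w$ for $j\ge0$, and $m_{-1}=h_w^\top G_w^+h_w$. Since $F_{\rm low}=\frac1p\operatorname{Tr}G_w^p$,
$$J(w):=-\frac{dF_{\rm low}}{dw}=m_{p-1}\ge0,\qquad J'(w)=-2\sigma(w)J(w)-\sum_{j=0}^{p-2}m_jm_{p-2-j}.$$
The vector $h_w$ lies in the range of $G_w$, which is the range of $B$. The $m_j$ are therefore moments of a measure on $(0,\infty)$. Hölder's inequality gives $m_jm_{p-2-j}\le m_{-1}m_{p-1}$.

At $w=b$ we have $m_{-1}=\pi$. For general $w$, the Sherman–Morrison formula gives $h_w=h_b/(1+(w-b)\sigma)$, and $G_w\succeq\frac45G_b$. Thus $m_{-1}\le\frac{16}9\cdot\frac54\pi\le3\pi$. Since $\sigma(w)\le\frac43\sigma$, we obtain
$$J'\ge-3(\sigma+p\pi)J.$$
Integrating and using (6),
$$J(w)\le e^{6\eta}J(b)\quad(w\le b),\qquad J(w)\ge e^{-6\eta}J(b)\quad(w\ge b).\tag{7}$$

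**The upper potential.** For $0\le w\le ua$, let $N_w=N+(w-a)\psi\psi^\top$. Then $N_w\succeq(1-a\omega)N\succeq\frac34N$. Put $Z_w=A^{-1/2}N_wA^{-1/2}$ and $v=A^{-1/2}\psi$, so that
$$H(w):=\frac{dF_{\rm up}}{dw}=v^\top g'(Z_w)v\ge0.$$
Let $x_j$ be the eigenvalues of $Z_w$, and let $v_j$ be the coordinates of $v$ in its eigenbasis. The Daleckii–Krein formula [8, Section V.3] gives
$$H'(w)=\sum_{j,l}\frac{g'(x_l)-g'(x_j)}{x_l-x_j}\,v_j^2v_l^2,$$
where the quotient means $g''(x_j)$ when $x_j=x_l$. For $0<x<y$,
$$\frac{g'(x)}{g'(y)}\ge\Big(\frac xy\Big)^{p-1}\ge1-p\,\frac{y-x}y,\qquad\text{so}\qquad\frac{g'(y)-g'(x)}{y-x}\le\frac{p\,g'(y)}x.$$
The last bound extends to $x=y$ by continuity. It follows that
$$H'\le2pH\,v^\top Z_w^{-1}v=2pH\,\psi^\top N_w^{-1}\psi\le3p\omega H.$$
Integrating and using (6),
$$H(w)\ge e^{-3\eta}H(a)\quad(w\le a),\qquad H(w)\le e^{3\eta}H(a)\quad(w\ge a).\tag{8}$$

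**Comparing the moves.** Set $x=bJ(b)$ and $y=aH(a)+c$. By (7) and (8), dropping changes $F$ by at most
$$z:=e^{6\eta}x-e^{-3\eta}y.$$
Promoting changes it by at most
$$-(e^{18\eta}u-1)e^{-6\eta}x+(u-1)e^{3\eta}y\le(u-1)\big(e^{3\eta}y-e^{12\eta}x\big)=-(u-1)e^{6\eta}z.$$
One of these two bounds is nonpositive. ∎

### Proof of Lemma 2

**Line 1.** Write $\psi=\psi_t$. For $w\in[0,1]$, add the fraction $w$ of the update, so that
$$B_w=B+w\psi\psi^\top,\quad X_w=X+wR\psi\psi^\top,\quad N_w=N+\tfrac wR\psi\psi^\top,\quad A_w=I+B_w.$$
Clearly $X_w\succ0$. The function $\tau(w)=\psi^\top A_w^{-1}\psi=\tau_t/(1+w\tau_t)$ has integral $\log(1+\tau_t)$ over $[0,1]$.

With $z=X_w^{-1/2}\psi$ and $Y=X_w^{-1/2}B_wX_w^{-1/2}$,
$$\frac{dF_{\rm low}}{dw}=z^\top(Y^{p-1}-RY^p)z.$$
Since $\|z\|^2$ decreases with $w$, the new charge is at most $\theta\int_0^1\|z\|^2dw$. For all $y\ge0$,
$$y^{p-1}(1-Ry)+\theta\le\frac{6\theta}{1+2y}.$$
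Indeed, the left side is at most $2\theta$ for $y\le1$ and is negative for $y>1$. Moreover $X_w+B_w\succeq I$, so
$$z^\top(I+2Y)^{-1}z=\psi^\top(X_w+2B_w)^{-1}\psi\le\tau(w).$$
The increase of $F_{\rm low}$ plus the new charge is therefore at most $6\theta\log(1+\tau_t)$.

With $v=A_w^{-1/2}\psi$ and $Z=A_w^{-1/2}N_wA_w^{-1/2}$,
$$\frac{dF_{\rm up}}{dw}=v^\top g'(Z)(R^{-1}I-Z)v\le R^{-p}\|v\|^2\le\theta\,\tau(w).$$
This contributes at most another $\theta\log(1+\tau_t)$.

**Line 3.** Here $B$ decreases and $X$ increases. By the min–max principle, no eigenvalue of $BX^{-1}$ increases, so neither does $F_{\rm low}$. Along $A_w=A-wD_t\succeq I$, with $Z=A_w^{-1/2}NA_w^{-1/2}$,
$$\frac{dF_{\rm up}}{dw}=\operatorname{Tr}\big(Zg'(Z)A_w^{-1/2}D_tA_w^{-1/2}\big)\le\operatorname{Tr}(A_w^{-1}D_t)\le\operatorname{Tr}D_t.\qquad∎$$

### Proof of Lemma 3

We use induction on the column index $t$. Just after line 1 of step $t$, all stored columns satisfy $b_i\le2R^3a_i$. For $i<t$ this is the induction hypothesis, and for $i=t$ the ratio is $R(R+1)$. Hence $X\preceq I+\widetilde C\preceq2R^3N$, and so $\omega_t\le2R^3\sigma_t$. At that moment,
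$$s_t\le\big((R+1)(p+1)+2pR^2\big)\sigma_t\le3pR^2\sigma_t\le q^{5/2}\sigma_t.$$
Also $\sigma_t\le1/R$, because $X\succeq R\psi_t\psi_t^\top$. The initial charge thus satisfies $\theta q^{-5/2}s_t\le c_t<1$.

If the column survives line 2, then either $s_t>\eta/2$ or its charge has been multiplied by $\eta/s_t$. In both cases,
$$c_t\ge\tfrac12\theta\eta\,q^{-5/2}\ge q^{-q-6}.$$
Each later promotion requires $c_t<1$ and at least doubles $c_t$. The total number of promotions is therefore at most $2+(q+6)\log_2q\le3q\log q$. Consequently, at all times,
$$b_t/a_t\le R(R+1)\exp(54\eta q\log q)\le2R^2q^{54/256}\le2R^3.\qquad∎$$

### Proof of Lemma 4

Let $T=\sum_ia_i\omega_i=\operatorname{Tr}(I-N^{-1})$. We first show that
$$F_{\rm up}\ge T/2-r.\tag{9}$$
The eigenvalues $x_1\ge x_2\ge\cdots$ of $A^{-1/2}NA^{-1/2}$ are those of $N-N^{1/2}(I-A^{-1})N^{1/2}$. The subtracted matrix has rank at most $r$. Hence $x_j\ge\lambda_{j+r}(N)$ for all but the last $r$ indices.

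The function $g$ is increasing, with $g(x)\ge\frac12\log x\ge\frac12(1-1/x)$. Those indices thus contribute at least $(T-r)/2$. The remaining ones contribute at least $-r/2$, since $g\ge-1/2$. This proves (9).

Combining (9) with $F\le8r$ gives
$$F_{\rm low}\le9r,\qquad T\le18r,\qquad\sum_ic_i\le9r.$$
The matrix $BX^{-1}$ has at most $r$ nonzero eigenvalues, and $y\le1+y^p/p$ for $y\ge0$. Therefore $\operatorname{Tr}(BX^{-1})\le10r$. Since $\widetilde C\preceq X+B$,
$$\sum_ib_i\pi_i=\operatorname{Tr}\big(\Pi X^{-1/2}\widetilde CX^{-1/2}\big)\le r+\operatorname{Tr}(BX^{-1})\le11r.$$

Next, $X\preceq I+\widetilde C$, and Lemma 3 gives $\widetilde C\preceq2R^3(N-I)\preceq q(N-I)$. Using $\frac{qx}{1+qx}\le q\frac{x}{1+x}$ on the eigenvalues of $N-I$,
$$\sum_ib_i\sigma_i=\operatorname{Tr}(I-X^{-1})+\operatorname{Tr}(BX^{-1})\le\operatorname{Tr}\big(I-(I+\widetilde C)^{-1}\big)+10r\le qT+10r.$$
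Adding these estimates,
$$\sum_is_i\le18qr+10r+29pr\le137qr.$$

At the end of a step no column is light, so each has $c_i\ge1$ or $s_i>\eta/2$. Their number is at most $9r+512q\cdot137qr\le10^5q^2r$. ∎

## B Proof of Theorems 1 and 2

### Proof of Theorem 1

**Approximation accuracy.** Since $X\succ0$ and $E_t\preceq I$, we have $C_t=B_t+E_t\preceq\widetilde C+2I$. Undoing the rescaling gives
$$\Phi_t\Phi_t^\top\preceq\Phi_tS_tS_t^\top\Phi_t^\top+\varepsilon\gamma I.$$
Hence $\Phi_tS_tS_t^\top\Phi_t^\top+\gamma I\succeq(1-\varepsilon)(\Phi_t\Phi_t^\top+\gamma I)$. Inverting and substituting in (2) proves (3).

**Dictionary size.** Let $A_j=I+B_j$, so that $A_{j-1}+\psi_j\psi_j^\top=A_j+D_j$. Since $A_j\succeq I$,
$$\log(1+\tau_j)=\log\frac{\det(A_j+D_j)}{\det A_{j-1}}\le\log\frac{\det A_j}{\det A_{j-1}}+\operatorname{Tr}D_j.$$
Sum over $j$, and use $B_t\preceq C_t$ and $\log(1+2x/\varepsilon)\le\frac2\varepsilon\log(1+x)$. This gives
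$$\sum_{j\le t}\log(1+\tau_j)\le\log\det(I+C_t)+r\le\frac{2\Gamma_t}\varepsilon+r\le rq^q.$$
Initially $F=0$. By Lemmas 1 and 2, at the end of step $t$ we have $F\le7\theta rq^q+\operatorname{Tr}E_t\le8r$. Lemma 4 completes the proof. ∎

### Proof of Theorem 2

By monotonicity, the hypotheses at time $t$ also hold at all earlier times. Since $d\le\varepsilon r/3$, Lemma 5 and Theorem 1 apply at each of them. Lemma 6 with $m=\bar Q+1$ gives the space and time bounds. The last assertion follows from (4). ∎

### Proof of Corollary 1

This is the argument of [1, 5]. Since $\widetilde K_t\preceq K_t$, the eigenvalues do not increase, and neither does the second term of (1). For the first term, write
$$(\widetilde K_t+\mu I)^{-1}=\big[I+(\widetilde K_t+\mu I)^{-1}(K_t-\widetilde K_t)\big](K_t+\mu I)^{-1}.$$
By (3), the bracket has norm at most $1+\gamma/(\mu(1-\varepsilon))$. ∎

## C Extended proofs of Section 4

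### Proof of Lemma 5

The matrix $B_{t-1}+\psi_t\psi_t^\top$ has rank at most $r+1$. Therefore $\operatorname{rank}B_t\le r$, $0\preceq D_t\preceq\delta_tI$, and $\operatorname{Tr}D_t=(r+1)\delta_t$. With $\Delta=\sum_{j\le t}\delta_j$, we have $E_t\preceq\Delta I$ and $E_t\preceq C_t$. Thus
$$(r+1)\Delta=\operatorname{Tr}E_t\le\sum_j\min\{\lambda_j(C_t),\Delta\}.$$
Apply $\min\{2x/\varepsilon,1\}\le\frac3\varepsilon\frac{x}{1+x}$ to $x=\lambda_j(K_t)/\gamma$. This gives
$$\sum_j\min\{\lambda_j(C_t),1\}\le3d_t/\varepsilon\le r.$$
If $\Delta\ge1$, the two displays give $(r+1)\Delta\le r\Delta$, which is impossible. So $\Delta<1$, and then $E_t\preceq I$ and $\operatorname{Tr}E_t\le r$. ∎

### Proof of Lemma 6

Let $\Psi_t=[\psi_1,\dots,\psi_t]$. Represent the sketch as $B_t=(\Psi_tV_t)(\Psi_tV_t)^\top$ with $V_t\in\mathbb R^{t\times r}$. Store $V_t$, the dictionary columns, and the joint Gram matrix of the dictionary features and the columns of $\Psi_tV_t$. The arriving column contains $\Psi_{t-1}^\top\psi_t$ up to scale, so this Gram matrix can be extended in $O(tr+m)$ time.

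Let $M=[\Psi_{t-1}V_{t-1},\psi_t]$, and let $(\lambda_j,w_j)$ be the eigenpairs of the known matrix $M^\top M$. Let $P_t$ have columns $\sqrt{1-\delta_t/\lambda_j}\,w_j$ for $j\le r$, with a zero column when $\lambda_j=0$. Rule (5) then amounts to
$$V_t=\operatorname{diag}(V_{t-1},1)\,P_t,$$
and the Gram matrix is updated using $P_t$.

Accumulate these small factors for $r$ steps before multiplying them into the tall matrix. Accumulating costs $O(r^3)$ per step, and multiplying costs $O(tr^2)$ once every $r$ steps. A product $V_t^\top x$ in factored form costs $O(tr+r^2)$.

Factoring the Gram matrix gives orthonormal coordinates for the span of the sketch and dictionary vectors. On the orthogonal complement, $B=0$ and $X=N=A=I$, which contributes nothing to $F$ because $g(1)=0$. So $F$ and all scores can be computed in $O(m^3)$ time. By Lemma 3, the first $t$ steps make $O(tq\log q)$ calls to the subroutine. ∎

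## D Extended proofs of Section 5

We use two published facts about a uniformly random $M\times k$ matrix $U$ with orthonormal columns, where $k<M$.

**Proposition 2** (Wachter [22]). *Fix $0<\alpha<\beta<1-\alpha$. Let $k=\alpha M$, and let $P$ be a coordinate projector of rank $\beta M$. As $M\to\infty$, the empirical spectral distribution of $U^\top PU$ converges weakly in probability to the law with density*
$$\frac{\sqrt{(x_+-x)(x-x_-)}}{2\pi\alpha\,x(1-x)}\quad\text{on }[x_-,x_+],\qquad x_\pm=\Big(\sqrt{\beta(1-\alpha)}\pm\sqrt{\alpha(1-\beta)}\Big)^2.$$

**Proposition 3** (Concentration on $SO(M)$, applied to the first $k$ columns; [20, Chapter 5]). *There is an absolute constant $c_1>0$ such that, for $M\ge3$ and every function $f$ that is $\ell$-Lipschitz in the Frobenius norm,*
$$\mathbb P\big(f(U)\le\mathbb Ef(U)-x\big)\le\exp(-c_1Mx^2/\ell^2)\qquad(x>0).$$

### Proof of Lemma 7

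**One level.** Take $\alpha=1/(4s)$ and $\beta=1/4$. The limiting support has center $\frac14+\frac1{8s}$, and its half-width is asymptotic to $\sqrt3/(4\sqrt s)$. Rescale it to $[-1,1]$. As $s\to\infty$, the density tends to $\frac2\pi\sqrt{1-y^2}$, and the image of $\xi$ tends to $-1/(4\sqrt3)$. The limiting mass below this point is at least $\frac12-\frac1{2\pi\sqrt3}>\frac13$.

Fix $s$ large. There is then a Lipschitz function $\chi$ with values in $[0,1]$ that vanishes on $[\xi,\infty)$ and has integral greater than $1/3$ under Wachter's law. The statistic $k^{-1}\operatorname{Tr}\chi(U^\top PU)$ has mean at least $1/3$ for large $k$. By the Hoffman–Wielandt inequality, it is $2\operatorname{Lip}(\chi)/\sqrt k$-Lipschitz in $U$. Proposition 3 gives a constant $c_s>0$ such that, for large $k$,
$$\mathbb P\big(U^\top PU\text{ has fewer than }k/4\text{ eigenvalues below }\xi\big)\le e^{-c_sk^2}.\tag{10}$$

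**One chain.** Fix a chain, draw $U$ uniformly, and let $G_j=U_{S_j}^\top U_{S_j}$. Given $V_j$, consider the quotient $v^\top G_{j+1}v/v^\top G_jv$ on $V_j$. Let $V_{j+1}$ be spanned by its $k_{j+1}$ lowest generalized eigenvectors, with a fixed measurable rule for ties. Thus $V_j$ is a function of $G_0,\dots,G_j$.

We claim that $U_{S_j}V_j$ is a uniformly random $k_j$-dimensional subspace of $\mathbb R^{S_j}$. In particular, the quotient is almost surely well defined. The claim holds for $j=0$. If it holds for $j-1$, then restriction to $S_j$ is almost surely injective on $U_{S_{j-1}}V_{j-1}$, since $|S_j|\ge k_{j-1}$. This gives the dimension.

For uniformity, multiply the rows in $S_j$ by any fixed orthogonal matrix. This preserves the law of $U$. It also leaves $G_0,\dots,G_j$, and hence $V_j$, unchanged. The law of $U_{S_j}V_j$ is therefore rotation invariant, which proves the claim.

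Now apply (10) with $k_j$ in place of $k$. Except with probability $e^{-c_sk_j^2}$, we have $v^\top G_{j+1}v\le\xi\,v^\top G_jv$ on $V_{j+1}$. If this holds for all $j<L$, multiplying the inequalities gives the conclusion for this chain.

**All chains.** There are at most $(L+1)^{4sk}$ chains. The probability that any of them fails is at most
$$L(L+1)^{4sk}\exp(-c_sk^2/16^L),$$
which is below one for large $k$. ∎

### Proof of Theorem 3

By scaling, assume $\gamma=1$. For a large integer $s$, set
$$L=\lceil4\sqrt s\log(16s)\rceil,\qquad\zeta=\frac1{4^Ls},\qquad\Lambda=\sqrt{32/\zeta}.$$
Then $\xi^L\le4^{-L}e^{-L/(4\sqrt s)}\le\zeta/16$. Take $k$ and $U$ from Lemma 7, and write $u_i^\top$ for the rows of $U$. We construct a stream on which the algorithm stores more than $sk$ columns or has error greater than $2$.

**The adversary.** Each feature has a main part in $\mathbb R^{2k}$ and one private coordinate. The stream consists of blocks of $4sk$ samples. For each block, the adversary maintains:

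- a level $j$;
- a chain $S_0\supset\dots\supset S_j$, whose last set contains all stored columns of the block;
- a protected subspace of $\mathbb R^{2k}$ of dimension $k_j$.

It repeats the following two operations. It stops as soon as a block reaches level $L$, or the algorithm holds more than $sk$ columns after a block.

*Open.* Suppose that the protected dimensions sum to less than $k$. Let $\ell\ge1$ be the number of the next block. Choose an isometry $O_\ell:\mathbb R^k\to\mathbb R^{2k}$ whose range is orthogonal to all protected subspaces. Present the features
$$\big(\Lambda^\ell O_\ell u_i,\ \sqrt\zeta\,e_{\ell,i}\big),\qquad i=1,\dots,4sk,$$
where the $e_{\ell,i}$ are new orthonormal vectors. The block has level $0$ and protects $O_\ell V_0$.

*Advance.* Otherwise, the protected dimensions sum to at least $k$, while at most $sk$ columns are stored. Some block $\ell$, at level $j$, then has at most $sk_j=4sk_{j+1}$ stored columns. Choose $S_{j+1}\subset S_j$ of size $4sk_{j+1}$ containing them. Raise the level of the block, and shrink its protected subspace to $O_\ell V_{j+1}$.

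Discarded columns cannot return, so each $S_j$ continues to contain the stored columns of its block.

**Size of the instance.** Before the process stops, every block protects at least $k/4^{L-1}$ dimensions. Hence at most $4^{L-1}$ blocks are opened, the process terminates, and $n\le4^Lsk=k/\zeta$.

The kernel matrix is $\zeta I$ plus a matrix of rank at most $2k$. Therefore $d_n\le2k+n\zeta\le3k$. Also,
$$\rho_n\le\zeta+\sum_{\ell\le4^{L-1}}\Lambda^{2\ell}\le\Lambda^{2\cdot4^L}.$$
Since $s\le L^2$, for large $s$ this gives $\log\rho_n\le4^L\log(32s4^L)\le e^{2L}$.

**The error.** Suppose that block $\ell$ reaches level $L$. Take a unit vector $v$ in its protected subspace. For every sample $i$, let $h_i$ be $\Lambda^{-\ell}$ times the inner product of $v$ with the main part of $\phi_i$. Then:

- On block $\ell$, the $h_i^2$ sum to $1$. On its stored columns they sum to at most $\xi^L\le\zeta/16$.
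- On later blocks, $h_i=0$, because $v$ was protected when they were opened.
- On earlier blocks, the $h_i^2$ sum to at most $\sum_{j\ge1}\Lambda^{-2j}\le2\Lambda^{-2}=\zeta/16$.

Writing $e_i$ for the private direction of sample $i$, define
$$f=\Big(\Lambda^{-\ell}v,\ -\zeta^{-1/2}\sum_{i\in\mathcal I_n}h_ie_i\Big).$$
Then $\langle f,\phi_i\rangle$ equals $0$ for stored $i$ and $h_i$ for every other $i$. Moreover,
$$\|f\|^2\le\tfrac1{32}+\tfrac18<\tfrac14,\qquad\|\Phi_n^\top f\|^2\ge1-\tfrac\zeta{16}>\tfrac12.$$
Whatever the weights, $f$ is an eigenvector with eigenvalue $1$ of the inverse in (2). Hence
$$K_n-\widetilde K_n\succeq\frac{\Phi_n^\top ff^\top\Phi_n}{\|f\|^2},\qquad\text{so}\qquad\|K_n-\widetilde K_n\|_2>2.$$

**Parameters.** Let $x=\log\log\rho$ and $s=\lfloor c_2(x/\log x)^2\rfloor$, where $c_2>0$ is a small absolute constant. For large $\rho$ we have $2L\le x$, and so $\rho_n\le\rho$.

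Let $k$ be the largest multiple of $4^L$ with $3k\le d$. When $d$ is large in terms of $\rho$, Lemma 7 applies and $k\ge d/4$. Since $q(\rho)\sim x/\log x$, we have $sk\ge c\,d\,q(\rho)^2$ for an absolute constant $c>0$. ∎
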